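# On the Shannon Covers of Irreducible Constrained Systems with Two or More Forbidden Words

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Crochemore–Mignosi–Restivo (CMR) construction turns a non-redundant list of forbidden words into a deterministic presentation of the system they define. For irreducible systems, Manada and Kashyap proved that this presentation is the Shannon cover when one word is forbidden. They determined the cover for a special family of pairs of words and left general pairs open. We determine the Shannon cover of every irreducible system with two forbidden words, of any lengths and over any alphabet. For $k$ forbidden words, we identify the states that merge and obtain a formula for the size of the cover, valid when the system is irreducible and some letter begins no forbidden word. We also show that at most $1+\binom k2$ states of the CMR presentation can share a follower set, which is asymptotically sharp. For every irreducible system, the CMR presentation has at most $2k^2$ times as many states as the Shannon cover.

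## I. Introduction

Many constraints used in data storage are specified by a short list of patterns that must not occur. Encoders, however, are built from labeled graphs. It is therefore useful to know how the smallest such graph depends on the list.

Let $\Sigma$ be a finite alphabet and $\mathcal F$ a finite set of nonempty *forbidden* words. A word is *allowed* if none of its subwords (contiguous factors) is in $\mathcal F$. The allowed words form the *finite-type constrained system* $\mathcal S_{\mathcal F}$. It is *irreducible* if for all allowed $u,w$ some word $uvw$ is allowed.

A *presentation* is a finite edge-labeled graph whose path labels are exactly the allowed words. It is *deterministic* if no two edges leaving a state have the same label. It is *follower-separated* if different states generate different sets of words. An irreducible system has a unique deterministic presentation with the fewest states, its *Shannon cover*. A deterministic presentation of such a system is the Shannon cover if and only if it is irreducible (strongly connected) and follower-separated [4, Section 3.3]. We write $\nu_{\mathcal F}$ for the number of states of the cover.

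Crochemore, Mignosi and Restivo [2], adapting the automaton of Aho and Corasick [3], gave a deterministic presentation $\mathcal G_{\mathcal F}$ whose states are the proper prefixes of the forbidden words. Manada and Kashyap [1] showed that it is the Shannon cover if $|\mathcal F|=1$ and the system is irreducible. They then studied two words of the same length $n$ over at least three letters. They found the cover when the words are $a^n$ and $ax$, and otherwise gave the bounds
$$2n-\rho-\sigma-1\le \nu_{\mathcal F}\le 2n-\rho-1. \tag{1}$$
Here $\rho$ and $\sigma$ are the lengths of the longest common prefix and suffix of the two words. They posed the exact value as an open problem and announced, without statements, binary versions of their results. Manada's thesis [5] returns to the subject. We have not been able to consult it, so our comparisons are with [1].

Chandgotia, Marcus, Richey and Wu [6] have since studied the one-word graph in depth. Other related work is algorithmic. Béal and Crochemore [7] minimize irreducible local automata by successive mergers. AitMous, Bassino and Nicaud [8] build the minimal automaton of $\Sigma^*X$ in linear time when $|X|$ is bounded. Our concern is with formulas and bounds stated in terms of the words themselves.

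For a non-redundant set of $k$ words, we prove the following.

- If $k=2$ and the system is irreducible, the Shannon cover can be read off from the overlaps of the two words, with no restriction on lengths or alphabet (Theorems 4.1 and 4.3). This solves the problem of [1].
- For every $k$, all merging in $\mathcal G_{\mathcal F}$ is accounted for by gluing at most $k-1$ explicit pairs of paths (Theorem 5.1). This gives $\nu_{\mathcal F}$ exactly for irreducible systems in which some letter begins no forbidden word.
- At most $1+\binom k2$ states share a follower set (Theorem 5.4), and this is asymptotically sharp (Proposition 5.5).
- If the system is irreducible, $\mathcal G_{\mathcal F}$ has at most $2k^2\nu_{\mathcal F}$ states, however long the words are (Theorem 5.6).

Section II recalls the construction, and Section III proves three lemmas about it. Sections IV and V treat two words and $k$ words, respectively.

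## II. The CMR Construction

Throughout, $\mathcal F$ has $k\ge1$ words, the longest of length $N$. It is *non-redundant*, meaning that every proper subword of a forbidden word is allowed. We exclude the trivial system $\{\epsilon\}$, where $\epsilon$ is the empty word. Consequently, in an irreducible system every allowed word can be extended on the left by a letter.

We write $\ell(x)$ for the length of $x$, and $x^-$ for $x$ without its last letter. The lengths of the longest common prefix and suffix of $x,y$ are $\operatorname{lcp}(x,y)$ and $\operatorname{lcs}(x,y)$.

Let $V$ be the set of proper prefixes of forbidden words, including $\epsilon$. Let $[x]$ be the longest suffix of $x$ in $V$. The *CMR presentation* $\mathcal G_{\mathcal F}$ has state set $V$, with an edge labeled $a$ from $u$ to $[ua]$ whenever $ua$ is allowed. A path labeled $y$ leaves $u$ if and only if $uy$ is allowed, and it then ends at $[uy]$ (see [2], [3]).

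The *follower set* of an allowed word $x$ is $F(x)=\{y: xy\text{ is allowed}\}$. Two allowed words are *equivalent*, written $x\sim x'$, if their follower sets agree. In particular $x\sim[x]$. A *class* is an equivalence class of states. Merging each class to one state gives a deterministic, follower-separated presentation, which we denote by $\mathcal K_{\mathcal F}$.

## III. Some Properties of $\mathcal G_{\mathcal F}$

Call a state *essential* if it equals $[x]$ for an allowed word $x$ with $\ell(x)\ge N-1$. Call a letter *free* if it begins no forbidden word. A free letter always exists when $k<|\Sigma|$. Part (a) below is the standard description of the Shannon cover by synchronizing words (cf. [4]).

**Lemma 3.1.** *Let $\mathcal S_{\mathcal F}$ be irreducible.*

*(a) The essential states are those reachable from any fixed state of length $N-1$. The Shannon cover is the subgraph of $\mathcal K_{\mathcal F}$ on the classes that contain an essential state.*

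*(b) $\mathcal G_{\mathcal F}$ is irreducible if and only if there is a free letter. In that case $\mathcal K_{\mathcal F}$ is the Shannon cover.*

*Proof:* States of length $N-1$ are essential, and edges leaving essential states end at essential states. Given a state $u$ and an allowed word $x$, choose $v$ with $uvx$ allowed. A path labeled $vx$ then leaves $u$, and it ends at $[x]$ if $\ell(x)\ge N-1$. So the essential states form an irreducible presentation that no edge leaves. Merging its equivalent states proves (a).

If $a$ is free, then $a^N$ is allowed and $[a^N]=\epsilon$. Thus $\epsilon$ is essential, and so is every state. If no letter is free, no edge enters $\epsilon$, although some edge leaves it. ∎

**Lemma 3.2.** *Let $u,v$ be distinct equivalent states. Then neither is a suffix of the other. If $uy\in\mathcal F$, there is a suffix $v'$ of $v$ such that*
$$v'y\in\mathcal F,\qquad v'y\ne uy,\qquad \operatorname{lcs}(v'y,uy)=\operatorname{lcs}(u,v)+\ell(y).$$

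*Proof:* Choose $z$ with $vz\in\mathcal F$. If $u$ were a proper suffix of $v$, then $uz$ would be allowed, contrary to $u\sim v$. The first assertion follows by symmetry. In particular $u\neq\epsilon$, so $y$ is allowed.

The word $uy^-$ is allowed and $uy$ is not, so the same holds with $v$ in place of $u$. Hence $vy$ has a forbidden suffix, necessarily of the form $v'y$. If $v'$ were a suffix of $u$, non-redundancy would give $v'=u$, making $u$ a suffix of $v$. So $v'$ is not a suffix of $u$. It is therefore longer than $\operatorname{lcs}(u,v)$, and the rest follows. ∎

To decide equivalence, we record the ways in which a forbidden word begun in $x$ can be completed:
$$R(x)=\{y:\ zy\in\mathcal F\text{ for some nonempty suffix }z\text{ of }x\}.$$
A *witness* for $(x,x')$ is a word that lies in exactly one of $R(x),R(x')$ and has no proper prefix in either.

**Lemma 3.3.** *Suppose $xp$ and $x'p$ are allowed. Then $xp\sim x'p$ if and only if no witness for $(x,x')$ begins with $p$.*

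*Proof:* A word $xy$ is allowed if and only if $y$ is allowed and has no prefix in $R(x)$. The same holds for $x'$.

A witness $y$ is a proper suffix of a forbidden word, so it is allowed. Hence exactly one of $xy,x'y$ is allowed. If $y$ begins with $p$, this shows $xp\not\sim x'p$.

Conversely, suppose that $y$ begins with $p$ and, say, $x'y$ is allowed while $xy$ is not. The shortest prefix of $y$ in $R(x)$ is a witness. It is not a prefix of $p$, because $xp$ is allowed. So it begins with $p$. ∎

## IV. The Case of Two Forbidden Words

Let $\mathcal F=\{w_1,w_2\}$, and put $n_i=\ell(w_i)$ and $\rho=\operatorname{lcp}(w_1,w_2)$. Write
$$w_1=x_1s,\qquad w_2=x_2s,$$
where $s$ is the longest common suffix, of length $\sigma$. By non-redundancy, $x_1$ and $x_2$ are nonempty and end in different letters.

A *mismatch* is a word of $R(x_1)\cup R(x_2)$ that does not begin with $s$. It records a copy of a forbidden word that starts inside some $x_i$ and first disagrees with $w_i$ inside $s$. Define
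$$h=1+\max\{\operatorname{lcp}(y,s):\ y\text{ is a mismatch}\},\qquad \tau=\sigma-h,$$
with $h=0$ if there is no mismatch. Then $0\le h\le\sigma$. The next theorem does not require irreducibility.

**Theorem 4.1.** *For $\mathcal F=\{w_1,w_2\}$, the classes with more than one state are exactly the $\tau$ pairs*
$$\{x_1p,\ x_2p\},\qquad p\text{ a prefix of }s,\quad h\le\ell(p)<\sigma.$$
*No state in these pairs is a prefix of both forbidden words.*

*Proof:* Let $u,v$ be distinct equivalent states, and take any $y,z$ with $uy,vz\in\mathcal F$. Since there are only two forbidden words, Lemma 3.2 gives
$$\ell(y)=\sigma-\operatorname{lcs}(u,v)=\ell(z).$$
So $y$ and $z$ are suffixes of $s$ of equal length, and $y=z$. Therefore $\{uy,vy\}=\mathcal F$, and $\{u,v\}=\{x_1p,x_2p\}$ for a proper prefix $p$ of $s$. As $y$ was arbitrary, $u$ is a prefix of only one forbidden word, and $u$ determines $v$.

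It remains to decide which $p$ occur, and we may assume $\sigma\ge1$. Suppose $y\in R(x_1)\cap R(x_2)$. Then $z_1y,z_2y\in\mathcal F$ for words $z_1,z_2$ ending in different letters, which forces $y=s$. Thus $R(x_1)\cap R(x_2)=\{s\}$, and every witness for $(x_1,x_2)$ is a mismatch.

Conversely, let $y$ be a mismatch, and let $y_0$ be its shortest prefix in $R(x_1)\cup R(x_2)$. Then $y_0\ne s$, so $y_0$ is a witness. It is not a proper prefix of $s$, since $x_1s^-$ and $x_2s^-$ are allowed. Hence $\operatorname{lcp}(y_0,s)=\operatorname{lcp}(y,s)$.

It follows that some witness begins with $p$ exactly when $\ell(p)<h$. Lemma 3.3 completes the proof. ∎

We next find the inessential states of an irreducible system. If there is a free letter, there are none, and we set $\theta=0$. Otherwise $\Sigma=\{a,b\}$ and
$$w_1=ay_1,\qquad w_2=by_2.$$
Let $g$ be the longest common prefix of $y_1$ and $y_2$. **Number the two words so that $g$ is empty or begins with $a$.** Let $\theta$ be one more than the length of the initial run of $a$'s in $g$.

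**Lemma 4.2.** *If $\mathcal S_{\mathcal F}$ is irreducible and no letter is free, the inessential states are $\epsilon,a,\dots,a^{\theta-1}$. These are the $\theta$ shortest prefixes of $w_1$.*

*Proof:* Call two words *comparable* if one is a prefix of the other. If $y_1,y_2$ were comparable, the longer would be an allowed word with no left extension. So they are incomparable, and $g$ is a proper prefix of each. Moreover, any word comparable with both is a prefix of $g$.

We claim that a state $u$ is inessential if and only if it is a prefix of $g$. If $u$ is a prefix of $g$, then $au$ and $bu$ are both states. So $\ell(u)\le N-2$, and $[x]\neq u$ for every $x$ longer than $u$. Thus $u$ is inessential.

Suppose $u$ is not a prefix of $g$, and put $u_0=u$. Given an allowed word $u_m$ that is not a prefix of $g$, form $u_{m+1}$ as follows.

- If $\ell(u_m)>\ell(g)$, choose $i$ with $y_i$ incomparable with $u_m$, and prepend the first letter of $w_i$.
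- If $\ell(u_m)\le\ell(g)$, then $g$ is nonempty and $u_m$ is incomparable with $y_2$. Prepend $b$.

In both cases $u_{m+1}$ is incomparable with $w_1$ and $w_2$. So it is allowed and is not a state. It is not a prefix of $g$, because it is too long or begins with $b$. The construction therefore continues, and $[u_N]=u$. This proves the claim.

A nonempty state that is a prefix of $g$ begins with $a$. It is then a prefix of $w_1$, and so of $ag$. A common prefix of $g$ and $ag$ is a power of $a$. Conversely, each $a^j$ with $j<\theta$ is a prefix of $g$ and a proper prefix of $w_1$. ∎

**Theorem 4.3.** *Let $\mathcal F=\{w_1,w_2\}$, numbered as above if no letter is free, and let $\mathcal S_{\mathcal F}$ be irreducible. Its Shannon cover is obtained from $\mathcal G_{\mathcal F}$ by deleting the $\theta$ shortest prefixes of $w_1$ and merging each pair of Theorem 4.1 that remains intact. Moreover,*
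$$\nu_{\mathcal F}=n_2-\rho-1+\max\{n_1-\theta-\tau,\ 0\}.$$

*Proof:* The description follows from Lemma 3.1, Theorem 4.1 and Lemma 4.2. For the count, the $n_2-\rho-1$ states that are not prefixes of $w_1$ are essential and pairwise inequivalent. Among the $n_1$ proper prefixes of $w_1$, the $\tau$ longest are equivalent to states already counted. Each of the others is alone in its class, and is essential unless it is one of the $\theta$ shortest. ∎

For two words of length $n$ over at least three letters, the formula becomes
$$\nu_{\mathcal F}=2n-\rho-\sigma-1+h.$$
So $h$ is exactly the excess over the lower bound in (1).

*Examples:* For $\mathcal F=\{01001,22001\}$ over $\{0,1,2\}$, we have $s=001$, and the only mismatch is $2001$. Thus $h=1$, the merged pairs are $\{010,220\}$ and $\{0100,2200\}$, and $\nu_{\mathcal F}=7$.

For $\mathcal F=\{0000,100100\}$ over $\{0,1\}$, we have $\tau=2$ and $\theta=3$. The maximum in the formula is $0$, and $\nu_{\mathcal F}=5$. Here the cover has fewer states than $w_2$ has letters.

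## V. The Case of $k$ Forbidden Words

Order words by length, and words of equal length lexicographically. Denote this order by $\prec$. Then $u\prec v$ if and only if $uy\prec vy$, and every proper suffix of a word precedes it. As in the classical construction of Schreier transversals, we represent each class by its least member.

List the forbidden words as $w_1\prec\dots\prec w_k$, with lengths $n_i$. Put $\rho_1=-1$ and $\rho_i=\max_{j<i}\operatorname{lcp}(w_i,w_j)$ for $i>1$.

For each $j<i$ such that $w_i$ and $w_j$ end in the same letter, write $w_i=xs$ and $w_j=zs$, where $s$ is their longest common suffix. A *rival* of $w_i$ is a triple $(x,x',s)$ arising from such a $j$, in which $x'$ is a state such that
$$x'\text{ ends in }z,\qquad x'\prec x,\qquad x's^-\text{ is allowed}.$$
Its *value* is the number of proper prefixes of $s$, including $\epsilon$, with which no witness for $(x,x')$ begins. The prefixes counted are necessarily the longest ones. Let $\tau_i$ be the greatest value of a rival of $w_i$, or $0$ if there is none. In particular, $\tau_1=0$.

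The choice $x'=z$ always gives a rival. When all forbidden words have the same length, it is the only choice, so there is at most one rival per pair of words.

**Theorem 5.1.** *For each $i$ with $\tau_i>0$, choose a rival $(x,x',s)$ of $w_i$ of value $\tau_i$, and merge $xp$ with $[x'p]$ for the $\tau_i$ longest proper prefixes $p$ of $s$. The result is $\mathcal K_{\mathcal F}$, and its number of states is*
$$\sum_{i=1}^k\max\{n_i-1-\rho_i-\tau_i,\ 0\}. \tag{2}$$
*If $\mathcal S_{\mathcal F}$ is irreducible, the Shannon cover is the part of this graph reachable from the class of $w_k^-$. If in addition some letter is free, then $\nu_{\mathcal F}$ equals (2).*

*Proof:* We show that a proper prefix $u$ of $w_i$ is least in its class if and only if $\ell(u)<n_i-\tau_i$.

If $\ell(u)\ge n_i-\tau_i$, then $u$ is one of the states $xp$ in the statement. Lemma 3.3 gives $u\sim x'p\sim[x'p]$, and $[x'p]\preceq x'p\prec u$. So $u$ is not least.

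Conversely, let $v\prec u$ be a state equivalent to $u$. Write $w_i=uy$, $u=xp$ and $v=x'p$, where $p$ is the longest common suffix of $u$ and $v$. Lemma 3.2 gives a forbidden suffix $w_j$ of $vy$ whose longest common suffix with $w_i$ is $s=py$. Since $w_j\preceq vy\prec w_i$, we have $j<i$.

Write $w_j=zs$. The word $x'$ ends in $z$, is a state because it is a prefix of $v$, and satisfies $x'\prec x$. Also $x's^-=vy^-$ is allowed, because $v\sim u$. So $(x,x',s)$ is a rival. By Lemma 3.3 no witness begins with $p$, so $\tau_i\ge\ell(y)=n_i-\ell(u)$.

Thus the listed mergers join every non-least state to a smaller equivalent state. They therefore generate the whole equivalence. To obtain (2), count each least state at the first $i$ for which it is a prefix of $w_i$. The states counted at $i$ are the prefixes $u$ of $w_i$ with $\rho_i<\ell(u)<n_i-\tau_i$. The last two assertions follow from Lemma 3.1. ∎

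*Remark:* Rivals with $x'\ne z$ are needed already for three words. For $\mathcal F=\{013,203,40113\}$, the states $20$ and $401$ are equivalent, although no single word completes both of them to members of $\mathcal F$.

Theorem 5.1 and Lemma 3.1(b) give the following extension of the one-word theorem of [1].

**Corollary 5.2.** *Let $\mathcal S_{\mathcal F}$ be irreducible. Then $\mathcal G_{\mathcal F}$ is its Shannon cover if and only if some letter is free and $\tau_i=0$ for all $i$.*

We now bound the amount of merging in terms of $k$ alone. When the lengths differ, many prefixes of one forbidden word can be equivalent. The next lemma shows that each additional such prefix requires another forbidden word. We state it also for left-infinite sequences, for which "allowed" and "equivalent" are defined as for words.

**Lemma 5.3.** *Let $w\in\mathcal F$, and write $w=u_my_m$ for $1\le m\le r$, where $\ell(u_1)<\dots<\ell(u_r)<\ell(w)$. Let $X_0,\dots,X_r$ be equivalent allowed words or left-infinite sequences. Suppose that*

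- *for $m\ge1$, $X_m$ ends in $u_m$ and $X_my_m^-$ is allowed;*
- *$X_0$ does not end in $u_1$.*

*Then there are distinct forbidden words $W_1,\dots,W_r$, all different from $w$, such that $W_m$ is a suffix of $X_jy_m$ for some $j<m$.*

*Proof:* Let $\lambda_m=\min_{j<m}\operatorname{lcs}(X_j,X_m)$. This is the length of the longest suffix common to all of $X_0,\dots,X_m$. Hence
$$\ell(u_1)>\lambda_1\ge\lambda_2\ge\dots\ge\lambda_r.$$
Fix $m$, and choose $j<m$ attaining the minimum. By equivalence, $X_jy_m^-$ is allowed and $X_jy_m$ is not. So $X_jy_m$ has a forbidden suffix $W_m$.

Since $\lambda_m<\ell(u_m)$, the longest common suffix of $X_jy_m$ and $w$ has length $\lambda_m+\ell(y_m)<\ell(w)$. This suffix is allowed, so $W_m$ is longer than it. Therefore
$$\operatorname{lcs}(W_m,w)=\lambda_m+\ell(y_m).$$
These numbers are less than $\ell(w)$ and strictly decrease with $m$. ∎

**Theorem 5.4.** *Every class of $\mathcal G_{\mathcal F}$ has at most $1+\binom k2$ states. If $\mathcal S_{\mathcal F}$ is irreducible and some letter is free, then*
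$$|V|-1\le\Big(1+\tbinom k2\Big)(\nu_{\mathcal F}-1)\qquad\text{and}\qquad n_i-1\le i\,(\nu_{\mathcal F}-1)\quad(1\le i\le k).$$

*Proof:* Let $X_0$ be the least member of a class $C$. Let $u_1,\dots,u_r$ be the prefixes of $w_i$ in $C\setminus\{X_0\}$, in order of length, and put $X_m=u_m$. If $r\geq1$, then $X_0\prec u_1$, so $X_0$ does not end in $u_1$ and Lemma 5.3 applies. The words it produces satisfy
$$W_m\preceq X_jy_m\prec u_my_m=w_i.$$
Hence $r\le i-1$. Summing over $i$ gives $|C|\le1+\binom k2$. We have also shown that $C$ contains at most $i$ prefixes of $w_i$.

By Lemma 3.2, $\epsilon$ is alone in its class. Under the additional hypotheses there are exactly $\nu_{\mathcal F}-1$ other classes, and both inequalities follow. ∎

The bound on the size of a class is sharp up to a factor $1+o(1)$.

**Proposition 5.5.** *For each $k\ge4$ there is a non-redundant set of $k$ words over $\{0,1,2,3\}$ for which $\mathcal G_{\mathcal F}$ is irreducible and has a class of at least $\binom{k-\lceil\log_2k\rceil}{2}$ states.*

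*Proof:* Put $m=\lceil\log_2k\rceil$. Let $x$ be a binary word of length $k-2$ in which no word of length $m$ occurs twice. An initial segment of a de Bruijn sequence of order $m$ will do [9].

Let $Z$ be the set of binary words that are not suffixes of $x$, but all of whose proper suffixes are. Each proper suffix of $x$ has one extension by a letter on the left that lies in $Z$, and $x$ has two. So $|Z|=k$. The set $\mathcal F=\{z2:z\in Z\}$ is non-redundant. The letter $3$ occurs in none of its words, so $\mathcal S_{\mathcal F}$ and $\mathcal G_{\mathcal F}$ are irreducible.

Suppose a binary word $u$ is not a subword of $x$. Then $uy$ has a suffix in $Z$ for every binary $y$. So $F(u)$ consists of the allowed words with no prefix in $\{0,1\}^*2$, and all such $u$ are equivalent.

A subword $t$ of $x$ with $\ell(t)\ge m$ occurs only once. Let $s$ be the suffix of $x$ that starts at this occurrence, and choose a letter $b$ with $bs\in Z$. Then $bt$ is a state and is not a subword of $x$. Different words $t$ give different states, and their number is $\sum_{l=m}^{k-2}(k-1-l)=\binom{k-m}2$. ∎

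Finally, we drop the assumption of a free letter, so that whole classes may be missing from the Shannon cover. The general estimate $N-1\le\nu_{\mathcal F}^2-\nu_{\mathcal F}$ [4, Section 3.4] gives only a lower bound of order $\sqrt N$ on $\nu_{\mathcal F}$. For fixed $k$ there is a linear one.

**Theorem 5.6.** *If $\mathcal S_{\mathcal F}$ is irreducible, then $N\le2k\,\nu_{\mathcal F}$, and consequently $|V|\le2k^2\nu_{\mathcal F}$.*

*Proof:* Since $|V|\le kN$, it suffices to prove the first inequality. We may assume $N\ge2$. Let $w=w(1)\cdots w(N)$ be a longest forbidden word, let $p_j$ be its prefix of length $j$, and put $J=\lfloor N/2\rfloor$.

Let $P$ be the set of left-infinite sequences $\pi=\cdots\pi(-1)\pi(0)$ for which $\pi w^-$ is allowed. It is nonempty, since allowed words extend on the left. For $\pi\in P$ and $j<N$, the sequence $\pi p_j$ has the follower set of an essential state. So at most $\nu_{\mathcal F}$ follower sets occur among these sequences.

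Call a pair $(i,j)$ with $J\le i<j<N$ *bad for $\pi$* if $\pi p_i\sim\pi p_j$ and $\pi p_i$ ends in $p_j$.

Suppose some $\pi\in P$ has no bad pair. Let $\pi p_{j_0},\dots,\pi p_{j_r}$ be equivalent, with $J\le j_0<\dots<j_r<N$. Lemma 5.3, with $X_m=\pi p_{j_m}$ and $u_m=p_{j_m}$, gives $r\le k-1$. Hence $N/2\le N-J\le k\nu_{\mathcal F}$, as required.

It remains to rule out the possibility that every $\pi\in P$ has a bad pair. For convenience set $\pi(m)=w(m)$ for $1\le m\le N$. Let $(i,j)$ be bad for $\pi$, and put $d=j-i$. Then $1\le d\le N-1-J\le J$, and
$$\pi(m-d)=\pi(m)\qquad(1\le m\le j). \tag{3}$$
Define $\pi'(m)=\pi(m-d)$ for $m\le0$. Then $\pi'p_j=\pi p_i\sim\pi p_j$, so $\pi'\in P$.

*Case (a): $P=\{\pi\}$.* Here $\pi'=\pi$, so (3) holds for all $m\le j$. For any allowed $x$, some $xvw^-$ is allowed and extends indefinitely on the left. So $x$ occurs in $\cdots\pi(-1)\pi(0)$, and every allowed word has period $d$.

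For $j<m\le N$, the word $w(m-d)\cdots w(m)$ has length $d+1<N$ and is therefore allowed. Thus $w(m-d)=w(m)$. All of $\pi w$ now has period $d$, so $w$ occurs in $\pi w^-$. This is a contradiction.

*Case (b): $|P|\ge2$.* We compare two periods, in the manner of Fine and Wilf [10]. Let $t\le0$ be the largest index at which two members of $P$ differ. For $t<m\le N$, let $\eta(m)$ be the common value of $\pi(m)$ over $\pi\in P$. If $(i,j)$ is bad for $\pi$, then (3) and $\pi'\in P$ give
$$\pi(m-d)=\eta(m)\qquad(t<m\le j). \tag{4}$$
Choose $\pi_1,\pi_2\in P$ with $\pi_1(t)\ne\pi_2(t)$. Let their bad pairs be $(i_1,j_1)$ and $(i_2,j_2)$, with differences $d_1$ and $d_2$. Since $d_2\le J\le i_1$, we have $t+d_1+d_2\le j_1$. So (4) yields
$$\pi_1(t)=\eta(t+d_1),\qquad \eta(t+d_2)=\eta(t+d_1+d_2).$$
Symmetrically,
$$\pi_2(t)=\eta(t+d_2),\qquad \eta(t+d_1)=\eta(t+d_1+d_2).$$
Together these give $\pi_1(t)=\pi_2(t)$, again a contradiction. ∎

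The factor $2k^2$ cannot be replaced by a number smaller than $k$. For $n\ge2$, forbid $a_1b^{n-1},\dots,a_kb^{n-1}$ over an alphabet consisting of the distinct letters $a_1,\dots,a_k,b$ and one further letter. Then $|V|=1+k(n-1)$, while (2) gives $\nu_{\mathcal F}=n$. The best factor therefore lies between $k$ and $2k^2$. We have not determined its order of growth.
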